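\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\one}{{\bf 1}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\bH}{{\mathbb H}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\conv}{\operatorname{conv}}

\numberwithin{equation}{section}

\begin{document}
\title[A quantitative small ball criterion]{A quantitative small ball criterion for i.i.d.\ Banach valued sums and truncated heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S$ be a sum of i.i.d.\ centered random vectors of norm at most $\delta$ in a separable Banach space $B\subset\ell_\infty$. We show that if $S$ falls in some ball of radius $\epsilon$ with probability at least $e^{-k}$, $k\ge1$, then it is within $L_1$ Wasserstein distance $C(\epsilon+\delta k)$ of a Gaussian vector in $\ell_\infty$. The constant is universal, and both terms have optimal order. The Gaussian vector in $B$ with the covariance of $S$ may be used whenever it exists and obeys the same small ball bound. This yields Gaussian approximations, with explicit errors, for sums of truncated heavy tailed vectors.
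\end{abstract}
\keywords{small ball criterion, central limit theorem, Wasserstein distance, heavy tails, truncation, probability on Banach spaces}
\maketitle

\section{Introduction}\label{sec:intro}

When a heavy tailed quantity is cut off at a level that many observations reach, no single observation dominates the sum. In finite dimensions this makes the sum nearly Gaussian. In a Banach space it need not. One therefore asks how small the summands must be, and compared with what, for the sum to be Gaussian up to a given error.

Let $B$ be a real separable Banach space, and let $H,H_1,H_2,\ldots$ be i.i.d.\ in $B$. Let $L,L_1,L_2,\ldots$ be an independent sequence of i.i.d.\ nonnegative variables with $EL^2<\infty$. For levels $M_n\to\infty$, the truncated model of \cite{CS,Ch} is
\begin{equation}\label{model}
X_{nj}:=H_j\one(\|H_j\|\le M_n)+\frac{H_j}{\|H_j\|}(M_n+L_j)\one(\|H_j\|>M_n)\,.
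\end{equation}
Assume that $\nu_n:=nP(\|H\|>M_n)>0$, and put
$$
B_n:=M_n\sqrt{\nu_n}\,,\qquad Z_n:=B_n^{-1}\sum_{j=1}^n(X_{nj}-EX_{nj})\,.
$$
The truncation is called hard if $\nu_n\to\infty$. For hard truncation and $H$ attracted to a non-Gaussian stable law, Chakrabarty \cite{Ch} proved that $Z_n$ has a Gaussian limit if and only if $\sup_nE\|Z_n\|<\infty$ and
\begin{equation}\label{sbc}
\liminf_{n\to\infty}P(\|Z_n\|<\epsilon)>0\quad\text{for all }\epsilon>0\,.
\end{equation}
This adapts the small ball criterion of Ledoux and Talagrand (Theorem 10.13 in \cite{LT}). Both results are qualitative. They give no information for fixed $n$, and no Gaussian approximation when the probabilities in \eqref{sbc} tend to zero.

Our main result, Theorem \ref{t1}, is an inequality valid in every separable Banach space. For i.i.d.\ centered summands bounded by $\delta$, one ball of radius $\epsilon$ and probability $e^{-k}$, $k\ge1$, gives a Gaussian approximation in $\ell_\infty\supset B$ with error $C(\epsilon+\delta k)$. There is also a converse. Thus the logarithm of a small ball probability plays the role of the dimension. In the model \eqref{model} with bounded $L$, $\delta$ has order $\nu_n^{-1/2}$. If the truncation is hard and the Gaussian laws with the covariances of $Z_n$ converge, it follows that \eqref{sbc} can be weakened to a lower bound of the form $\exp(-o(\sqrt{\nu_n}))$.

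The earlier bounds known to us use additional structure; see \cite{PR} for the classical theory in Banach spaces. For the Euclidean norm on ${\mathbb R}^d$, Zhai \cite{Zh} and Eldan, Mikulincer and Zhai \cite{EMZ} obtain the error $\delta\sqrt d$ up to logarithmic factors. Recent fourth moment bounds for Euclidean and Hilbert norms are in \cite{FSWW,Ru}. Couplings of empirical processes are commonly obtained by applying a finite-dimensional coupling on a net \cite{BM}; see \cite{CMU} for recent couplings of this kind. The error then involves a power of the size of the net. Logarithmic dependence on that size is known for suprema and for rectangles \cite{CCK,CCKK}, but those results do not couple the whole vectors. Theorem \ref{t1} makes no assumption on the norm, the dimension or the entropy, and it has no extra logarithmic factor.

Several ingredients are borrowed. Concentration in quotients by finite-dimensional subspaces is the method of \cite{LT,Ch}, and restricting to functionals of small variance goes back to Gin\'e and Zinn \cite{GZ}. For Gaussian vectors, the link between small balls and entropy is due to Kuelbs and Li \cite{KL}. Our two parameters, entropy and local width, appear together in Mourtada's work \cite{Mo1}; see also \cite{Mo2} on Gaussian small balls. Lemma \ref{l2} is a form of the low $M^*$ estimate \cite{PT}, proved by the method of \cite{Me}. Soft maxima were used in Lindeberg arguments in \cite{Cha,CCK}. The main new steps are Lemmas \ref{l3}--\ref{l5}.

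The theorems are stated and proved in Section \ref{sec:main}. Section \ref{sec:ex} has two examples. The first finds an exact rate for truncated power tails, and the second shows that the general bound cannot be improved.

\section{Gaussian approximation from a small ball probability}\label{sec:main}

For random vectors $Y,Y'$, let $W(Y,Y')$ be the minimum of $E\|Y-Y'\|$ over all couplings. By Kantorovich duality it is also the supremum of $|Ef(Y)-Ef(Y')|$ over $1$-Lipschitz $f$. Define
$$
Q(Y,\epsilon):=\sup_xP(\|Y-x\|\le\epsilon)\,,\qquad
\rho_\delta(Y):=\inf_{\epsilon>0}\Bigl\{\epsilon+\delta\log\frac e{Q(Y,\epsilon)}\Bigr\}\,.
$$
Fix a linear isometric embedding $B\subset\ell_\infty$. Allowing the center $x$ to lie in $\ell_\infty$ changes $\rho_\delta$ by at most a factor of $2$. An infimum over $\Gamma$ will always run over the centered Gaussian vectors with values in finite-dimensional subspaces of $\ell_\infty$. The letter $C$ denotes a universal constant that may change between occurrences.

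\begin{theorem}\label{t1}
Let $X_1,\ldots,X_n$ be i.i.d.\ centered random vectors in $B$ with $\|X_1\|\le\delta$, and let $S$ be their sum.
\begin{enumerate}
\item We have
$$
C^{-1}\rho_\delta(S)\le\inf_\Gamma\bigl\{W(S,\Gamma)+\rho_\delta(\Gamma)\bigr\}\le C\rho_\delta(S)\,.
$$
\item Suppose that there is a centered Gaussian vector $G$ in $B$ with the covariance of $S$. Then each of $W(S,G)$, $\rho_\delta(S)$ and $\rho_\delta(G)$ is at most $C$ times the sum of the other two. In particular, if $k\ge1$ and both $Q(S,\epsilon)$ and $Q(G,\epsilon)$ are at least $e^{-k}$, then
$$
W(S,G)\le C(\epsilon+\delta k)\,.
$$
\end{enumerate}
\end{theorem}

In part (1), $G$ need not exist, and it may be far from $S$ when it does (Example 2). We do not know whether $\Gamma$ can always be chosen in $B$ itself.

The proof needs six lemmas. By scaling, we take $\delta=1$ until it is complete. Let $T$ be the unit ball of the dual $B'$, and set
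$$
|t|:=(\Var t(S))^{1/2},\quad T_r:=\{t\in T:|t|\le r\},\quad\omega_Y(r):=E\sup_{t\in T_r}t(Y)\,.
$$
Call a set of functionals $r$-separated if its mutual distances in $|\cdot|$ exceed $r$. Let $\cE(r)$ be the logarithm of the largest size of an $r$-separated subset of $T$. Since $T_{\lambda r}\subset\lambda T_r$ for $\lambda\ge1$, the ratio $\omega_Y(r)/r$ is nonincreasing.

For a seminorm $p$, write $d_p(x,F)$ for the distance from $x$ to a subspace $F$. For the norm of $B$ we omit the subscript, so that $d(x,F)=\sup\{t(x):t\in T\cap F^\perp\}$. A finite symmetric set $\cN$ of functionals defines the seminorm $N:=\max_{t\in\cN}t$. Given $p$ and a finite-dimensional $F$, apply the Hahn--Banach theorem at the points of a $\frac12$-net of the $p$-sphere of $F$. This gives a symmetric set $\cN$, called a norming set, with $\#\cN\le2\cdot5^{\dim F}$, $N\le p$ on $B$, and $p\le2N$ on $F$. By the triangle inequality,
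\begin{equation}\label{norming}
p(x)\le2N(x)+3d_p(x,F)\,,\qquad x\in B\,.
\end{equation}

\begin{lemma}\label{l1}
If $k\ge C\rho_1(S)$, then
\begin{equation}\label{hyp}
\cE(\sqrt k)\le k\quad\text{and}\quad\omega_S(\sqrt k)\le k\,.
\end{equation}
If $G$ exists and $k\ge C\rho_1(G)$, then $\omega_G(\sqrt k)\le k$.
\end{lemma}

\begin{proof}
Let $a:=2\rho_1(S)\ge2$. For some $x$, the event $A:=\{\|S-x\|\le a\}$ has probability at least $e^{-a}$. Let $S'$ be an independent copy of $S$, and put $\Xi:=\sup_{t\in T_r}t(S-S')/2$. Then $P(\Xi\le a)\ge e^{-2a}$, and $\omega_S(r)\le2E\Xi$ by Jensen's inequality. The summands in $\Xi$ are centered and bounded by $1$, so the lower tail inequality of Klein and Rio (Theorem 1.2 in \cite{KR}) gives
$$
P(\Xi\le E\Xi-y)\le\exp\Bigl(-\frac{y^2}{r^2+4E\Xi+2y}\Bigr),\qquad y>0\,.
$$
If $E\Xi>2a$, take $y=E\Xi/2$. In either case $\omega_S(r)\le C(a+r\sqrt a)$, which proves the claim about $\omega_S$. The same argument with Gaussian concentration proves the claim about $\omega_G$.

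Now let $t_1,\ldots,t_m\in T$ be $\sqrt k$-separated, and let $\theta\in[\frac14,\frac12]$. Since $\cos y\le1-y^2/3$ on $[-2,2]$, a centered variable $\zeta$ with $|\zeta|\le1$ satisfies $|Ee^{i\zeta}|\le\exp(-E\zeta^2/3)$. Hence the off-diagonal entries of the Gram matrix of the variables $e^{i\theta t_j(S-x)}$ have modulus at most $e^{-k/48}$. That matrix has norm at most $1+me^{-k/48}$. Taking inner products with $\one_A$, we get
\begin{equation}\label{bessel}
P(A)\sum_{j=1}^m|\varphi_j(\theta)|^2\le1+me^{-k/48},\qquad
\varphi_j(z):=E\bigl[e^{iz(a+t_j(S-x))}\,\big|\,A\bigr]\,.
\end{equation}
Each $\varphi_j$ is entire and bounded by $1$ in the upper half-plane, and $\varphi_j(i)\ge e^{-2a}$. By subharmonicity,
$$
\frac1\pi\int_{\mathbb R}\frac{\log|\varphi_j(\theta)|}{1+\theta^2}\,d\theta\ge-2a\,.
$$
The integrand is nonpositive, so the average of $\log|\varphi_j|$ over $[\frac14,\frac12]$ is at least $-10\pi a$. By Jensen's inequality the average of $|\varphi_j|^2$ is at least $e^{-63a}$. Averaging \eqref{bessel} gives $me^{-64a}\le1+me^{-k/48}$. For $k\ge48\cdot65a$ this forces $m\le2e^{64a}\le e^k$.
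\end{proof}

\begin{lemma}\label{l2}
{\rm(i)} If $k\ge1$ and $\omega_S(\sqrt k)\le k$, there is a subspace $F$ with $\dim F\le Ck$ and $T\cap F^\perp\subset T_{C\sqrt k}$.

{\rm(ii)} Suppose that $G$ exists, and let $\cD(r):=(\omega_G(r)/r)^2$. For every $r>0$ there is a subspace $F$ with $\dim F\le C\cD(r)$ and $T\cap F^\perp\subset T_r$. Moreover, $\cD(r)\ge2/\pi$ unless $T=T_r$.
\end{lemma}

\begin{proof}
In (i), put $m:=\lceil257k\rceil$ and $r:=\sqrt m$. In both parts, $F=\{0\}$ works if $T=T_r$, so assume otherwise. For i.i.d.\ integrable $Y_1,\ldots,Y_m$ and independent random signs $\varepsilon_i$, symmetrization and the contraction principle (Theorem 4.12 in \cite{LT}, in its form without absolute values) give
\begin{equation}\label{section}
E\inf_{t\in T,|t|=r}\sum_{i=1}^m|t(Y_i)|\ge m\inf_{t\in T,|t|=r}E|t(Y_1)|-2E\sup_{t\in T_r}\sum_{i=1}^m\varepsilon_it(Y_i)\,.
\end{equation}
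If the right side is positive, some realization of the $Y_i$ spans a space $F$ on which no $t\in T$ with $|t|=r$ vanishes. By scaling, $T\cap F^\perp\subset T_r$.

For (i), $T\ne T_r$ implies $n>m$. Let the $Y_i$ be sums over disjoint blocks of $\lfloor n/m\rfloor$ of the $X_j$. If $t\in T$ and $|t|=r$, then $t(Y_1)$ has variance $s^2\in[\frac12,1]$ and fourth moment at most $3s^4+s^2\le5s^4$. H\"older's inequality gives $E|t(Y_1)|\ge s/\sqrt5\ge\frac14$. So the right side of \eqref{section} is at least $m/4-4\omega_S(r)\ge m/4-4\sqrt{mk}>0$.

For (ii), a single $t\in T$ with $|t|=r$ shows that $\cD(r)\ge2/\pi$. Let the $Y_i$ be copies of $G$. The right side of \eqref{section} is $mr\sqrt{2/\pi}-2\sqrt m\,\omega_G(r)$, which is positive for $m>2\pi\cD(r)$.
\end{proof}

In the next three lemmas $B$ is finite-dimensional, so $G$ exists. Let $\bH$ be the support of $G$, with the Euclidean structure that makes $G$ standard. The restriction of $t$ to $\bH$ has Euclidean norm $|t|$. For a symmetric bilinear form $A$, let $\|A\|_1$ be the trace norm of its restriction to $\bH$. The vector $\sqrt nX_1$ lies in $\bH$ and has identity covariance there, so
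\begin{equation}\label{trace}
nE|A[X_1,X_1]|\le\|A\|_1\,.
\end{equation}
Finally, put $P_vg(x):=Eg(x+vG)$.

\begin{lemma}\label{l3}
Let $\cK\subset B'$ be compact, convex and symmetric, let $\lambda,r,v>0$, and put $w:=E\sup\{t(G):t\in\cK,|t|\le r\}$. Let $q_1,\ldots,q_K$ be smooth positive functions with sum $1$ such that $D\log q_\tau\in\lambda\cK$ everywhere. Then, for all $x$,
$$
\sum_{\tau=1}^K\|D^2P_vq_\tau(x)\|_1\le\frac{\sqrt2}v\Bigl(\lambda+\frac{2\sqrt{\log K}}{vr}\Bigr)\bigl(w+r\sqrt{2\log K}\bigr)\,.
$$
If $|t|\le r$ on all of $\cK$, the first bracket can be replaced by $\lambda$.
\end{lemma}

\begin{proof}
Let $a:=v/\sqrt2$, $\phi_\tau:=P_aq_\tau$ and $b_\tau:=D\log\phi_\tau$. As a weighted average of values of $D\log q_\tau$, $b_\tau$ lies in $\lambda\cK$. Gaussian integration by parts identifies the restriction of $ab_\tau(y)$ to $\bH$ with $h:=E[Gq_\tau(y+aG)]/\phi_\tau(y)$. Jensen's inequality and $q_\tau\le1$ give
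$$
e^{|h|^2}\le E\bigl[e^{\langle h,G\rangle}q_\tau(y+aG)\bigr]/\phi_\tau(y)\le e^{|h|^2/2}/\phi_\tau(y)\,.
$$
Thus $a^2|b_\tau|^2\le2\log(1/\phi_\tau)$. Since $\sum\phi_\tau=1$, at every point we have
\begin{equation}\label{entropy}
\sum_\tau\phi_\tau|b_\tau|\le a^{-1}\Bigl(2\sum_\tau\phi_\tau\log\frac1{\phi_\tau}\Bigr)^{1/2}\le\frac{2\sqrt{\log K}}v\,.
\end{equation}

Fix $x$. Diagonalize $D^2P_vq_\tau(x)$ on $\bH$, and let $O_\tau$ be the orthogonal map that multiplies each eigenvector by the sign of its eigenvalue (by $1$ for the eigenvalue $0$). Since $P_vq_\tau=P_a\phi_\tau$, another integration by parts gives
$$
\|D^2P_vq_\tau(x)\|_1=a^{-1}E\bigl[\phi_\tau\,b_\tau(O_\tau G)\bigr]\,,
$$
where $\phi_\tau$ and the functional $b_\tau$ are taken at the point $x+aG$. Let $p(y):=\sup\{t(y):t\in\cK,|t|\le r\}$. Then $b_\tau\le(\lambda+|b_\tau|/r)p$, and $b_\tau\le\lambda p$ if $|t|\le r$ on $\cK$. Each $O_\tau G$ has the law of $G$, and $p$ is $r$-Lipschitz on $\bH$. Gaussian concentration therefore gives
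$$
E\max_\tau p(O_\tau G)\le w+r\sqrt{2\log K}\,.
$$
Summing over $\tau$ and using the pointwise bound \eqref{entropy} completes the proof.
\end{proof}

Let $\Lip(N,F)$ be the class of functions on $B$ that are $1$-Lipschitz for $N$, and also $1$-Lipschitz for $\|\cdot\|$ on every translate of $F$. This class is invariant under translations.

\begin{lemma}\label{l4}
Let $\cN\subset4T$ be finite and symmetric, and suppose that $N$ is a norm on the subspace $F$. Let $\kappa\ge\max(1,\dim F,\log\#\cN)$.

{\rm(i)} If $|t|\le\sqrt\kappa$ on $(4T)\cap F^\perp$, then each of $Ed_N(S,F)+\kappa$ and $Ed_N(G,F)+\kappa$ is at most $C$ times the other.

{\rm(ii)} Suppose that $N\ge2\|\cdot\|$ on $F$ and $\omega_G(\sqrt\kappa)\le\kappa$. For every $1$-Lipschitz $f$ on $F$ there is $\tilde f\in\Lip(N,F)$ such that $|\tilde f-f|\le C\kappa$ on $F$ and
$$
|EP_v\tilde f(S)-EP_v\tilde f(G)|\le C\kappa\quad\text{for all }v\ge1/6\,.
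$$
\end{lemma}

\begin{proof}
We treat the two parts together, taking $f=0$ in (i). For $0<\beta\le1/100$ and a Lebesgue measure $dy$ on $F$, define
$$
\Lambda(x):=\sum_{t\in\cN}e^{\beta t(x)},\qquad I(x):=\int_F\frac{e^{-\beta f(y)}}{\Lambda(x-y)}\,dy,\qquad\tilde f:=-\frac1\beta\log I\,.
$$
The integral converges because $e^{\beta N}\le\Lambda\le\#\cN e^{\beta N}$. The function $\tilde f$ is smooth, has bounded Hessian, and is $1$-Lipschitz for $N$. Translating $y$ shows that $\tilde f\in\Lip(N,F)$.

\emph{An expansion.} Put $\pi_t:=e^{\beta t}/\Lambda$. For $\tau=(t_1,\ldots,t_l)\in\cN^l$, let
$$
q_\tau(x):=\frac1{I(x)}\int_F\frac{e^{-\beta f(y)}}{\Lambda(x-y)}\prod_{i=1}^l\pi_{t_i}(x-y)\,dy,\qquad
a_\tau(z):=\prod_{i=1}^l\bigl(e^{\beta t_i(z)}-1\bigr)\,.
$$
For fixed $l$ the $q_\tau$ sum to $1$. For the seminorm $N$, $\log\Lambda$ and $\log I$ are $\beta$-Lipschitz and $\log\pi_t$ is $2\beta$-Lipschitz. Hence $\log q_\tau$ is $4\beta l$-Lipschitz.

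Let $\|z\|\le1$, so that $|a_\tau(z)|\le(8\beta)^l$. Since $\Lambda(x+z)=\Lambda(x)(1+\sum_t\pi_t(x)a_t(z))$, a geometric series gives
$$
\frac{I(x+z)}{I(x)}=1+\sum_{l\ge1}(-1)^l\sum_{\tau\in\cN^l}q_\tau(x)a_\tau(z)\,.
$$
Expanding the logarithm, we obtain the absolutely convergent series
\begin{equation}\label{series}
\beta\bigl(\tilde f(x+z)-\tilde f(x)\bigr)=\sum_{l\ge1}\sum_c\eta_c\sum_{\tau\in\cN^l}q_{c,\tau}(x)a_\tau(z)\,.
\end{equation}
Here $c$ runs over the $2^{l-1}$ ways of cutting $\{1,\ldots,l\}$ into consecutive blocks, the $\eta_c$ are constants with $|\eta_c|\le1$, and $q_{c,\tau}$ is the product of the functions $q$ indexed by the blocks of $\tau$. For each $c$,
\begin{equation}\label{weights}
\sum_{\tau\in\cN^l}q_{c,\tau}=1,\qquad D\log q_{c,\tau}\in4\beta l\conv\cN,\qquad\log\#\cN^l\le l\kappa\,.
\end{equation}

For $v>0$ define
$$
\Omega(v):=\sup_xnE\sup_{\|z\|\le1}\bigl|\bigl(D^2P_v\tilde f(x+z)-D^2P_v\tilde f(x)\bigr)[X_1,X_1]\bigr|\,.
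$$
The first two derivatives of $q_{c,\tau}$ are bounded by $Cl^2q_{c,\tau}$. We may therefore apply $P_v$ to \eqref{series} and differentiate twice in $x$, term by term. By \eqref{trace},
\begin{equation}\label{omega}
\Omega(v)\le\frac1\beta\sum_{l\ge1}(16\beta)^l\max_c\sup_x\sum_{\tau\in\cN^l}\|D^2P_vq_{c,\tau}(x)\|_1\,.
\end{equation}

\emph{Interpolation.} Let $v\ge0$, $g_u:=P_{\sqrt{u+v^2}}\tilde f$ and $\psi(u):=Eg_u(\sqrt{1-u}\,S)$. Put $V:=\sqrt{1-u}\,(S-X_1)$, and let $X'$ be a further independent copy of $X_1$. For $0<u<1$, the heat equation and $EX_1=0$ give
\begin{multline*}
\psi'(u)=\frac n2\int_0^1E\Bigl(D^2g_u(V+\sqrt{1-u}\,X')\\
-D^2g_u(V+\theta\sqrt{1-u}\,X_1)\Bigr)[X_1,X_1]\,d\theta\,.
\end{multline*}
Compare both Hessians with the one at $V$, which is independent of $X_1$. This yields
\begin{equation}\label{interp}
|EP_v\tilde f(S)-EP_v\tilde f(G)|\le\int_0^1\Omega\bigl(\sqrt{u+v^2}\bigr)\,du\,.
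\end{equation}

\emph{Proof of} (i). Since $f=0$, every $q_{c,\tau}$ is invariant under translations by $F$. By \eqref{weights}, the last assertion of Lemma \ref{l3} applies with $\cK=(\conv\cN)\cap F^\perp$, $\lambda=4\beta l$, $r=\sqrt\kappa$ and $w=Ed_N(G,F)$. Then \eqref{omega} gives $\Omega(v)\le C\beta(w+\kappa)/v$, with $C$ independent of $\beta$. If $\beta$ is a small enough universal constant, \eqref{interp} with $v=0$ gives
\begin{equation}\label{absorb}
|E\tilde f(S)-E\tilde f(G)|\le(w+\kappa)/4\,.
\end{equation}
Let $y_0\in F$ attain $a:=d_N(x,F)$. For $y\in F$ we have $N(x-y)\ge\max(a,N(y-y_0)-a)$, and so
$$
a/2+N(y-y_0)/4\le N(x-y)\le a+N(y-y_0)\,.
$$
Normalize $dy$ by $\int_Fe^{-\beta N(y)/4}dy=1$. Then
$$
\tfrac12d_N(x,F)\le\tilde f(x)\le d_N(x,F)+\beta^{-1}\log(4^{\dim F}\#\cN)\,.
$$
Together with \eqref{absorb}, this proves (i).

\emph{Proof of} (ii). Take $\beta=1/100$, and normalize by $\int_Fe^{-\beta\|y\|}dy=1$. For $x,y\in F$,
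$$
f(x)+\|x-y\|\le f(y)+N(x-y)\le f(x)+5\|x-y\|\,.
$$
Hence $0\le\tilde f-f\le\beta^{-1}\log(5^{\dim F}\#\cN)$ on $F$. Apply Lemma \ref{l3} with $\cK=T$, $\lambda=16\beta l$ and $r=\sqrt\kappa$. For $v\ge1/6$ it bounds the innermost sum in \eqref{omega} by $Cl^{3/2}\kappa$. Thus $\Omega(v)\le C\kappa$, and \eqref{interp} completes the proof.
\end{proof}

Part (ii) needs Gaussian smoothing of the same order as the sum. The next lemma removes the smoothing by splitting the summands into blocks of geometrically decreasing size.

\begin{lemma}\label{l5}
Let $k\ge1$, and suppose that the norm of $B$ is the maximum of a symmetric set of at most $e^k$ functionals. If $\cE(\sqrt k)\le k$ and $\omega_G(\sqrt k)\le k$, then $W(S,G)\le Ck$.
\end{lemma}

\begin{proof}
\emph{Step 1.} For $j\ge0$ put $r_j:=2^j\sqrt k$ and $k_j:=\cD(r_j)+4^{-j}k$, and let $k_{-1}:=2k$. This sequence is nonincreasing. We claim that
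\begin{equation}\label{sum}
\sum_{j\ge-1}k_j\le Ck\,.
\end{equation}
Take a largest $r/8$-separated subset of $T_r$, and write its size as $e^{h(r)}$. Every element of $T_r$ differs from one of its points by an element of $2T_{r/16}$. So $\omega_G(r)\le r\sqrt{2h(r)}+2\omega_G(r/16)$, and hence
$$
\cD(r)\le4h(r)+\cD(r/16)/32\,.
$$
Form all midpoints between a point of this set and a point of a $16r$-separated subset of $T$. They lie in $T$, and different pairs give midpoints more than $r/16$ apart. Therefore $h(r)\le\cE(r/16)-\cE(16r)$. Now sum over $r=16^i\sqrt k$, $i\ge1$. The terms $h(r)$ contribute at most $2\cE(\sqrt k)$, and the sum of the terms $\cD(r)$ is finite because $\omega_G$ is bounded. Since $\cD(\sqrt k)\le k$, we get $\sum_{i\ge0}\cD(16^i\sqrt k)\le Ck$. Monotonicity of $\cD$ gives \eqref{sum}.

\emph{Step 2.} Let $S^{(m)}$ denote a sum of $m$ independent copies of $X_1$, and $G^{(m)}$ a copy of $\sqrt{m/n}\,G$. Put $n_j:=\lfloor16^{-j}n\rfloor$. Let $J$ be the first $j\ge0$ such that $\Var t(S^{(n_j)})\le16$ for all $t\in T$. For $0\le j<J$ we have $n_j>16$, so $n_{j+1}\ge n_j/32$. We also have $k_j\ge\frac12$: either $\cD(r_j)\ge2/\pi$, or $T=T_{r_j}$ and $4^{-j}k=16^{-j}r_j^2>16$.

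There are subspaces $F_0\supset\cdots\supset F_{J-1}$ with
\begin{equation}\label{nested}
\dim F_j\le Ck_j,\qquad T\cap F_j^\perp\subset T_{r_j}\,.
\end{equation}
To construct them, group the indices $0\le j<J$ by the value of $\lfloor\log_2k_j\rfloor$. Apply Lemma \ref{l2}(ii) with $r=r_i$ at the first index $i$ of each group. Let $F_j$ be the sum of the spaces obtained for the group of $j$ and for all later groups. Their dimensions are bounded by a geometric sequence, which gives \eqref{nested}.

Let $\cN_j$ be a norming set for $\|\cdot\|$ and $F_j$, multiplied by $4$. Then $\cN_j\subset4T$, $\log\#\cN_j\le Ck_j$, and $N_j\ge2\|\cdot\|$ on $F_j$. Let $F_{-1}:=B$, and let $\cN_{-1}$ be the set that defines the norm. For $0\le j\le J$ put
$$
\Delta_j:=\sup\bigl\{|Ef(S^{(n_j)})-Ef(G^{(n_j)})|:f\in\Lip(N_{j-1},F_{j-1})\bigr\}\,.
$$
Then $\Delta_0=W(S,G)$. By the definition of $J$, Bernstein's inequality and a union bound,
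$$
\Delta_J\le EN_{J-1}(S^{(n_J)})+EN_{J-1}(G^{(n_J)})\le Ck_{J-1}\,.
$$
In view of \eqref{sum}, it remains to prove that
\begin{equation}\label{rec}
\Delta_j\le\Delta_{j+1}+Ck_{j-1},\qquad0\le j<J\,.
\end{equation}

\emph{Step 3.} Let $f\in\Lip(N_{j-1},F_{j-1})$. Its restriction to $F_j$ is $1$-Lipschitz for $\|\cdot\|$. We apply Lemma \ref{l4}(ii) to $F_j$, $\cN_j$ and a sum of $m:=n_j-n_{j+1}$ terms, with $\kappa=Ck_j\ge k_j$. For this sum, the local Gaussian width in the hypothesis equals $\bigl(\kappa\cD(\sqrt{\kappa n/m})\bigr)^{1/2}$. It is at most $\kappa$, because $\kappa n/m\ge4^{-j}k\cdot16^j=r_j^2$. Let $\tilde f\in\Lip(N_j,F_j)$ be the resulting function.

Write $S^{(n_j)}=S^{(m)}+S^{(n_{j+1})}$ with independent terms. By conditioning on the first term, replacing the second by an independent $G^{(n_{j+1})}$ changes the expectation of $\tilde f$ by at most $\Delta_{j+1}$. Since $n_{j+1}/m\ge1/36$, Lemma \ref{l4}(ii) then lets us replace $S^{(m)}$ by $G^{(m)}$. Thus
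\begin{equation}\label{swap}
|E\tilde f(S^{(n_j)})-E\tilde f(G^{(n_j)})|\le\Delta_{j+1}+Ck_j\,.
\end{equation}

Let $N:=\max(N_{j-1},N_j)$. Both $f$ and $\tilde f$ are $1$-Lipschitz for $N$, so
\begin{equation}\label{off}
|f-\tilde f|\le Ck_j+2d_N(\cdot,F_j)\,.
\end{equation}
By \eqref{nested}, $\Var t(S^{(n_j)})\le16k_j$ on $(4T)\cap F_j^\perp$, and
$$
Ed_N(G^{(n_j)},F_j)\le4\cdot4^{-j}\omega_G(r_j)=4\bigl(4^{-j}k\,\cD(r_j)\bigr)^{1/2}\le2k_j\,.
$$
Apply Lemma \ref{l4}(i) to $n_j$ summands, with $\cN=\cN_{j-1}\cup\cN_j$ and $\kappa=Ck_{j-1}$. It gives $Ed_N(S^{(n_j)},F_j)\le Ck_{j-1}$. Now \eqref{rec} follows from \eqref{swap} and \eqref{off}.
\end{proof}

We return to an arbitrary separable $B$.

\begin{lemma}\label{l6}
If \eqref{hyp} holds for some $k\ge1$, there is a $\Gamma$ with $W(S,\Gamma)+\rho_1(\Gamma)\le Ck$. If in addition $G$ exists and $\omega_G(\sqrt k)\le k$, then $W(S,G)\le Ck$.
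\end{lemma}

\begin{proof}
Take $F$ from Lemma \ref{l2}(i). Then $Ed(S,F)\le\omega_S(C\sqrt k)\le Ck$. Let $\cN\subset T$ be a norming set for $F$, and define
$$
\Pi:B\to B_0:=\ell_\infty(\cN),\qquad\Pi x:=(t(x))_{t\in\cN}\,.
$$
Let $G_0$ be the centered Gaussian vector with the covariance of $\Pi S$. The adjoint of $\Pi$ maps the dual ball $T^0$ of $B_0$ into $T$ and preserves variances. So the entropy bound in \eqref{hyp} holds for $T^0$, and $|t|\le C\sqrt k$ on $T^0\cap(\Pi F)^\perp$. Lemma \ref{l4}(i), applied to the norm of $B_0$, gives $Ed(G_0,\Pi F)\le Ck$.

Apply \eqref{norming} to $\Pi F$ and the seminorm $p_r:=\sup\{t:t\in T^0,|t|\le r\}$. The corresponding norming set has at most $e^{Ck}$ elements, each with $|t|\le r$. Hence
$$
Ep_r(G_0)\le Cr\sqrt k+Ck\,.
$$
Choose $r$ to be a large enough universal multiple of $\sqrt k$. Then $Ep_r(G_0)\le r^2$, and Lemma \ref{l5} applies in $B_0$ with $r^2$ in place of $k$. Thus
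\begin{equation}\label{proj}
W(\Pi S,G_0)\le Ck\,.
\end{equation}

Next we bound $\rho_1(G_0)$. Let $\bH$ be the Euclidean space of $G_0$, with unit ball $O$. By duality, $p_r(x)=\min_{h\in\bH}(\|x-h\|+r|h|)$. So with probability at least $\frac12$, $G_0$ is within distance $2r^2$ of $2rO$. We use the duality theorem of Artstein, Milman and Szarek \cite{AMS}: if a symmetric convex body $\mathcal C$ is covered by $e^k$ translates of $O$, then $O$ is covered by $e^{Ck}$ translates of $C{\mathcal C}^\circ$, where ${\mathcal C}^\circ$ is the polar body. For ${\mathcal C}=r^{-1}T^0|_\bH$, it shows that $2rO$ is covered by $e^{Ck}$ balls of $B_0$ of radius $Cr^2$. Therefore $\rho_1(G_0)\le Ck$.

The inverse of $\Pi|_F$ has norm at most $2$. By the Hahn--Banach theorem in each coordinate, it extends to $U:B_0\to\ell_\infty$ with $\|U\|\le2$. Then $\|x-U\Pi x\|\le3d(x,F)$ for all $x\in B$. By \eqref{proj}, $\Gamma:=UG_0$ has the required properties.

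Under the additional hypothesis, $Ed(G,F)\le Ck$, and $\Pi G$ has the law of $G_0$. Use conditional distributions to extend the coupling in \eqref{proj} to a coupling of $S$ and $G$. By \eqref{norming},
$$
\|S-G\|\le2\|\Pi S-\Pi G\|+3d(S,F)+3d(G,F)\,,
$$
and the right side has expectation at most $Ck$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Lemmas \ref{l1} and \ref{l6} give the upper bound in (1) and the bound on $W(S,G)$ in (2). For the converse we show that, for any random vector $Y$ and any centered Gaussian vector $Y'$ in a separable Banach space,
\begin{equation}\label{conv}
\rho_1(Y)\le C\bigl(W(Y,Y')+\rho_1(Y')\bigr)\,.
\end{equation}
We use the covering argument of \cite{KL}. Let $a:=2\rho_1(Y')$, and let $O$ be the unit ball of the Cameron--Martin space of $Y'$. By Anderson's inequality, $P(\|Y'\|\le a)\ge e^{-a}$. By Gaussian isoperimetry, $Y'$ is within distance $a$ of $3\sqrt a\,O$ with probability at least $\frac34$. The Cameron--Martin formula gives $P(\|Y'-h\|\le a)\ge e^{-11a/2}$ for every $h\in3\sqrt a\,O$. A subset of $3\sqrt a\,O$ with mutual distances greater than $2a$ therefore has at most $e^{11a/2}$ points.

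It follows that $Y'$ lies, with probability at least $\frac34$, in a union of that many balls of radius $3a$. An optimal coupling and Markov's inequality give
$$
Q\bigl(Y,3a+4W(Y,Y')\bigr)\ge\tfrac12e^{-11a/2}\,,
$$
which proves \eqref{conv}. Taking $Y=S$ gives the lower bound in (1) and the bound on $\rho_1(S)$ in (2). Finally, take $Y=G$, and let $Y'$ be the vector $\Gamma$ supplied by the upper bound in (1). The triangle inequality for $W$ then gives the bound on $\rho_1(G)$.
\end{proof}

We now pass to unbounded summands and to the truncated model. No regular variation of $H$ is needed.

\begin{theorem}\label{t2}
\begin{enumerate}
\item Let $S$ be a sum of $n$ independent copies of an integrable random vector $X$ in $B$. For every $\delta>0$,
$$
\inf_\Gamma W(S-ES,\Gamma)\le C\Bigl(\rho_\delta(S)+nE\bigl[\|X\|\one(\|X\|>\delta)\bigr]\Bigr)\,.
$$
\item In the model \eqref{model}, let $\epsilon>0$ and $k:=\log(e/Q(Z_n,\epsilon))$. Then
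$$
\inf_\Gamma W(Z_n,\Gamma)\le C\Bigl(\epsilon+\frac k{\sqrt{\nu_n}}+\frac{\sqrt{kEL^2}}{M_n}\Bigr)\,.
$$
\item Suppose that the truncation is hard and $L$ is bounded. Suppose also that centered Gaussian vectors $G_n$ with the covariances of $Z_n$ exist in $B$, and that $G_n\Rightarrow\gamma$. Then $Z_n\Rightarrow\gamma$ if and only if
\begin{equation}\label{gap}
\log Q(Z_n,\epsilon)=o(\sqrt{\nu_n})\quad\text{for every }\epsilon>0\,.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), take $\delta=1$, and put
$$
a:=2\rho_1(S),\quad b:=nE[\|X\|\one(\|X\|>1)],\quad S^*:=\sum_{i=1}^nX_i\one(\|X_i\|\le1)\,.
$$
Then $W(S-ES,S^*-ES^*)\le2b$. By Theorem \ref{t1} with $\delta=2$, it suffices to show that $\rho_1(S^*)\le C(a+b)$. This is clear if $n\le10(a+b)$, since $\|S^*\|\le n$.

Otherwise, let $K$ count the summands of norm greater than $1$. It is binomial with mean at most $b$, so
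$$
P(K=0)\ge e^{-2b},\qquad P(K>n/2)\le e^{2b-n/2}\le e^{-a}/2\,.
$$
Let $V_m$ be a sum of $m$ independent copies of $X$ conditioned on $\|X\|\le1$. Adding an independent vector cannot increase $Q$. Conditioning on which summands are large, we deduce from $Q(S,a)\ge e^{-a}$ that $Q(V_{\lceil n/2\rceil},a)\ge e^{-a}/2$. Hence
$$
Q(V_n,2a)\ge Q(V_{2\lceil n/2\rceil},2a)\ge e^{-2a}/4\,.
$$
So $Q(S^*,2a)\ge e^{-2a-2b}/4$, as required.

For (2), apply (1) to $X=X_{n1}/B_n$ with $\delta:=2\nu_n^{-1/2}+M_n^{-1}\sqrt{EL^2/k}$. Since $\delta B_n\ge2M_n$, the event $\|X\|>\delta$ requires $\|H_1\|>M_n$ and $L_1>\delta B_n/2\ge M_n$. Therefore
$$
nE[\|X\|\one(\|X\|>\delta)]\le\frac{2\nu_n}{B_n}E[L\one(L>\delta B_n/2)]\le\frac{4EL^2}{\delta M_n^2}\le\frac{4\sqrt{kEL^2}}{M_n}\,.
$$
Also $\rho_\delta(Z_n)\le\epsilon+\delta k$, and (2) follows.

For (3), the centered summands of $Z_n$ are bounded by $\delta_n:=4\nu_n^{-1/2}$ for large $n$. The measure $\gamma$ gives positive mass to some open ball of each radius, so $\rho_{\delta_n}(G_n)\to0$. Condition \eqref{gap} gives $\rho_{\delta_n}(Z_n)\to0$. Hence $W(Z_n,G_n)\to0$ by Theorem \ref{t1}. Conversely, weak convergence of $Z_n$ keeps $Q(Z_n,\epsilon)$ bounded away from zero.
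\end{proof}

\section{Examples}\label{sec:ex}

\subsection*{Example 1}
Let $H=R\Theta$, where $P(R>x)=x^{-\alpha}$ for $x\ge1$, $0<\alpha<2$, and $\Theta$ is an independent symmetric unit vector with law $\sigma$. Take $L\equiv0$ and $M_n,\nu_n\ge1$. Regard $T$ as a class of functions on the unit sphere. Assume that, for some $0<p<2$ and all $\epsilon>0$, it is covered by at most $\exp(A\epsilon^{-p})$ brackets of $L_2(\sigma)$-size $\epsilon$. We show that $G_n$ exists and
\begin{equation}\label{rate}
W(Z_n,G_n)\le c\,\nu_n^{-(2-p)/(4+2p)}\,.
\end{equation}
In this example $c$ and $c'$ denote positive constants depending only on $A$, $p$ and $\alpha$.

The summands of $Z_n$ are copies of $\xi\Theta$, where
$$
0\le\xi:=\frac{R\wedge M_n}{B_n}\le\delta:=\nu_n^{-1/2},\qquad1\le nE\xi^2\le\frac2{2-\alpha}\,.
$$
The functions $\sqrt n\,\xi t(\Theta)$, $t\in T$, are bounded by $\sqrt n\,\delta$ and have bracketing entropy at most $c\epsilon^{-p}$. The bracketing central limit theorem (Section 2.5.2 of \cite{VW}) shows that $G_n$ exists. The bracketing maximal inequality (Lemma 3.4.2 of \cite{VW}) and Dudley's bound give, for $r\le1$,
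$$
\omega_{Z_n}(r)\le cr^{1-p/2}\bigl(1+\delta r^{-1-p/2}\bigr),\qquad\omega_{G_n}(r)\le cr^{1-p/2}\,.
$$
Take $r=\delta^{2/(2+p)}$, so that $r^2/\delta^2=r^{-p}=r^{1-p/2}/\delta$. Then $Z_n/\delta$ satisfies all the hypotheses of Lemma \ref{l6} with $k=cr^{-p}$. Thus $W(Z_n,G_n)\le c\delta r^{-p}$, which is \eqref{rate}.

This rate is attained for every $p$ and $\alpha$. Let $B=\ell_1$, with unit vectors $e_j$. Let $\Theta$ take each of the values $\pm e_j$ with probability $a_j/2$, where $a_j$ is proportional to $j^{-1-2/p}$. Given an integer $m$, divide the range $[-1,1]$ of $t(e_j)$ into intervals of length at most $(j/m)^{1/2+1/p}$ for $j\le m$, and leave it undivided for $j>m$. This gives $e^{cm}$ brackets of size $cm^{-1/p}$, so the entropy assumption holds.

The $j$th coordinate of $G_n$ satisfies $E|G_n(j)|\ge\sqrt{2a_j/\pi}$. For $0<x<1$, bound the terms of $Z_n(j)$ with $R>xM_n$ in $L_1$, and the remaining terms in $L_2$. This gives
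$$
E|Z_n(j)|\le\sqrt{a_j}\bigl(x^{-\alpha}\sqrt{\nu_na_j}+cx^{1-\alpha/2}\bigr)\,.
$$
Fix $x$ small enough. The right side is then at most $\sqrt{a_j}/2$ for all $j\ge j_0:=\lceil c\nu_n^{p/(p+2)}\rceil$, for a suitable $c$. Testing against the $1$-Lipschitz function $y\mapsto\sum_{j\ge j_0}|y(j)|$, we obtain
$$
W(Z_n,G_n)\ge\frac14\sum_{j\ge j_0}\sqrt{a_j}\ge c'\nu_n^{-(2-p)/(4+2p)}\,.
$$

\subsection*{Example 2}
We show that neither term of $\epsilon+\delta k$ can be reduced, whichever centered Gaussian vector is used. Fix integers $k\ge1$ and $n\ge2k$. In $\ell_1$, let $X_1$ be $0$ with probability $1-k/n$, and otherwise uniform on $\{\pm\delta e_1,\ldots,\pm\delta e_d\}$. Then
$$
P(S=0)\ge(1-k/n)^n\ge e^{-2k},\qquad E\|S\|\le\delta k\,.
$$
For an independent copy $S'$, we have $E\|S+S'\|\to2\delta k$ as $d\to\infty$. A centered Gaussian vector $\Gamma$ and an independent copy $\Gamma'$ satisfy $E\|\Gamma+\Gamma'\|=\sqrt2E\|\Gamma\|$. So for large $d$ and every $\Gamma$,
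$$
W(S,\Gamma)\ge\frac{E\|S+S'\|-\sqrt2E\|S\|}{2+\sqrt2}\ge\frac{\delta k}6\,.
$$
Thus the term $\delta k$ is needed even when the radius is zero. In particular, as $\delta\to0$, small ball probabilities $\exp(-o(1/\delta))$ at every radius force the approximation error to zero, whereas probabilities $\exp(-2/\delta)$ do not.

If instead $n=k$, the same lower bound holds, and $\|S\|\le\epsilon:=\delta n$ with probability one. So the term $\epsilon$ is needed as well.

Finally, let $n=1$ and let $X_1$ be uniform on $\{-\delta,\delta\}^d\subset\ell_\infty^d$. Then $\rho_\delta(S)\le2\delta$, while $W(S,G)\ge E\|G\|-\delta\to\infty$ as $d\to\infty$. Hence $\Gamma$ cannot be replaced by $G$ in part (1) of Theorem \ref{t1}, and $\rho_\delta(G)$ cannot be omitted from the bound on $W(S,G)$ in part (2).

\end{document}
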